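\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\brho}{\boldsymbol{\rho}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf The exact worst-case Chernoff--Cram\'er bound for Markov chain sums with unequal ranges and known total mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a sum of $n$ bounded functions of the successive states of a Markov chain. Suppose that we know only the range of each term, the expected value of $S$, and an upper bound on the maximal correlation between each pair of consecutive states. We determine the worst-case Chernoff--Cram\'er bound for $S$ exactly, for every $n$. The ranges may differ, the individual means are unknown, and the chain need not be stationary, reversible, or time-homogeneous. The worst case is attained by a two-state chain, which can be found by convex optimization. The resulting bound matches the worst-case tail probability up to a shift of the threshold by the longest range and a factor that is quadratic in $n$ and in the ratio of the total range to the mean. The proof rests on a sharp bound for the probability that such a chain passes through a sequence of sets of arbitrary given probabilities.
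\end{abstract}

\section{Introduction}

\citet{hoeffding63} gave two tail bounds for a sum $S$ of independent variables $X_i\in[0,b_i]$ with $\E[S]=\mu$. One allows unequal interval lengths but depends on $\mu$ only through the size of the deviation. The other makes full use of $\mu$ but requires equal lengths. \citet{loper} combined these advantages by computing the worst-case Chernoff--Cram\'er bound for arbitrary lengths when only $\mu$ is known. This is the information available when one tests a hypothesis about $\E[S]$.

For Markov chains, the same gap has remained. Let $X_i=f_i(Z_i)$, where $(Z_i)$ is a stationary chain with absolute spectral gap $1-\rho$. \citet{fan} proved that
\begin{equation}\label{eq:fan}
\PP(S\ge s)\le\exp\left(-\frac{1-\rho}{1+\rho}\cdot\frac{2(s-\mu)^2}{\sum_i b_i^2}\right),\qquad s\ge\mu;
\end{equation}
see also \citet{kachaiev}. When all the $f_i$ are the same $[0,1]$-valued function, \citet{leon} obtained a sharper bound. With $a=\mu/n<c=s/n<1$, it reads
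\begin{equation}\label{eq:leon}
\PP(S\ge s)\le\left(\frac{a+(1-a)\rho}{1-2(1-c)/(1+d)}\right)^{nc}\left(\frac{1-a+a\rho}{1-2c/(1+d)}\right)^{n(1-c)},
\end{equation}
where $d=\sqrt{1+4\rho c(1-c)/\{a(1-a)(1-\rho)^2\}}$. Its exponential rate is attained by a stationary two-state chain. Their result concerns finite reversible chains, for which only the second largest eigenvalue needs to be at most $\rho$; \citet{miasojedow} treats general chains. \citet{rao} allow unequal means with a known total, but their bound requires a common range and is designed for small means. None of these results gives the worst case for unequal ranges and a known total mean.

In this article, we find that worst case. The only assumption on the chain is a bound on the maximal correlation across each step. The independent case can be solved one variable at a time, by fixing each mean and passing to a Bernoulli variable. Under dependence this approach fails, because hidden states can carry information past a term that is nearly constant. With the individual means fixed, two-state chains are not extremal (Section~\ref{sec:examples}). We show that they become extremal once the means may be redistributed with their total held fixed, which is exactly the freedom in the formulation of \citet{loper}. We then show that the best redistribution solves a convex problem, and we prove a matching lower bound for the worst-case probability, up to an explicit polynomial factor and a shift of the threshold by $\max_i b_i$.

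\section{Notation and preliminaries}

Fix lengths $\bb\in(0,\infty)^n$ and correlation bounds $\brho\in[0,1]^{n-1}$. Let $B=\sum_i b_i$. We call a Markov chain $(Z_1,\ldots,Z_n)$, on arbitrary state spaces, a \emph{$\brho$-chain} if
\begin{equation}\label{eq:maxcor}
|\Cov(f(Z_i),g(Z_{i+1}))|\le\rho_i\sqrt{\Var f(Z_i)\,\Var g(Z_{i+1})}
\end{equation}
for all $i<n$ and all square-integrable $f$ and $g$. For a stationary chain, the best constant is one minus the absolute spectral gap. We use three elementary facts.
\begin{itemize}
\item For $j<k$, the pair $(Z_j,Z_k)$ satisfies \eqref{eq:maxcor} with constant $\rho_{jk}=\rho_j\cdots\rho_{k-1}$, as one sees by composing conditional expectations.
\item If $\rho_i=0$, then $(Z_1,\ldots,Z_i)$ and $(Z_{i+1},\ldots,Z_n)$ are independent.
\item If $U_1,\ldots,U_n$ are uniform on $[0,1]$ and independent of each other and of the chain, then the pairs $(Z_i,U_i)$ form a $\brho$-chain. Indeed, averaging out the uniform variables preserves the covariance in \eqref{eq:maxcor} and does not increase the variances.
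\end{itemize}

For $\mu\in(0,B)$, let $\mathcal M_{\bb,\mu,\brho}$ be the collection of sums $S=\sum_i f_i(Z_i)$ such that $(Z_i)$ is a $\brho$-chain, $0\le f_i\le b_i$, and $\E[S]\le\mu$. We study
\begin{equation}\label{eq:phistar}
P^*(s)=\sup_{S\in\mathcal M_{\bb,\mu,\brho}}\PP(S\ge s),\qquad
\varphi^*(s)=\sup_{S\in\mathcal M_{\bb,\mu,\brho}}\ \inf_{t\ge0}\left(\log\E[e^{tS}]-ts\right).
\end{equation}
By Markov's inequality, $P^*(s)\le\exp\varphi^*(s)$. The case $\brho=0$ is the problem of \citet{loper}.

We next describe the candidates for the worst case. For $\bp\in[0,1]^n$, write $q_i=1-p_i$ and $\sigma_i=\sqrt{p_iq_i}$. Let
\[
K=\left\{\bp\in[0,1]^n:\ \rho_i^2p_iq_{i+1}\le p_{i+1}q_i\ \text{ and }\ \rho_i^2p_{i+1}q_i\le p_iq_{i+1}\ \text{ for all }i<n\right\},
\]
and let $K_\mu=\{\bp\in K:\sum_i b_ip_i=\mu\}$. In words, the odds $p_i/q_i$ may change by a factor of at most $\rho_i^{-2}$ at step $i$. Both sets are compact and convex. Indeed, when $\rho_i>0$, the first constraint says that $p_{i+1}$ is at least $\rho_i^2p_i/(q_i+\rho_i^2p_i)$, a convex function of $p_i$, and the second is symmetric. Every constant vector in $[0,1]^n$ lies in $K$.

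For $\bp\in K$, let $(Y_1,\ldots,Y_n)$ be the Markov chain on $\{0,1\}$ with
\[
\PP(Y_i=1)=p_i,\qquad \Cov(Y_i,Y_{i+1})=\rho_i\sigma_i\sigma_{i+1}.
\]
The constraints defining $K$ make the four probabilities of each consecutive pair nonnegative. Every function of $Y_i$ is affine, so $(Y_i)$ is a $\brho$-chain, and $\Cov(Y_j,Y_k)=\rho_{jk}\sigma_j\sigma_k$. Let $T_{\bp}=\sum_i b_iY_i$. Its moment generating function $\E[e^{tT_{\bp}}]$ equals
\begin{equation}\label{eq:W}
W(t,\bp)=e_1^\top M_1D(\rho_1)M_2\cdots D(\rho_{n-1})M_ne_1,
\end{equation}
where $e_1=(1,0)^\top$, $\xi_i=e^{tb_i}-1$, and
\[
M_i=\begin{pmatrix}1+\xi_ip_i&\xi_i\sigma_i\\ \xi_i\sigma_i&1+\xi_iq_i\end{pmatrix},\qquad
D(u)=\begin{pmatrix}1&0\\0&u\end{pmatrix}.
\]
To see this, use the orthonormal bases $(1,(Y_i-p_i)/\sigma_i)$. In these bases, $M_i$ represents multiplication by $e^{tb_iY_i}$, and $D(\rho_i)$ represents conditional expectation across step $i$. Boundary values of $\bp$ follow by continuity.

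\section{Optimizing the worst-case Chernoff--Cram\'er bound}

We first reduce the supremum in \eqref{eq:phistar} to two-state chains, then show that the reduced problem is convex, and finally compare its value with $P^*$.

The moment generating function of a weighted sum of indicators is a nonnegative combination of probabilities of intersections. This expansion is a familiar route to tail bounds \citep{schmidt,hazla,saks}. An exact answer requires the best possible bound on each intersection. Suppose for now that every $\rho_i$ is positive. Let $r_i=1/(\rho_1\cdots\rho_{i-1})$, with $r_1=1$, and associate with $p_i$ the quadrant
\[
Q_i=(x_i,\infty)\times(0,y_i),\qquad x_i=r_i\sqrt{p_i/q_i},\quad y_i=r_i\sqrt{q_i/p_i}.
\]
As $p_i$ increases from $0$ to $1$, this quadrant shrinks from $(0,\infty)^2$ to the empty set. Let $\nu$ be the measure on $(0,\infty)^2$ with density $(x+y)^{-2}$, and for $J\subseteq\{1,\ldots,n\}$ let
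\[
H_J(\bp)=\exp\Big(-\nu\Big(\bigcup_{j\in J}Q_j\Big)\Big).
\]

\begin{theorem}\label{thm:joint}
Fix $\brho\in(0,1]^{n-1}$, $\bp\in[0,1]^n$, and $J\subseteq\{1,\ldots,n\}$. The maximum of $\PP(\bigcap_{j\in J}E_j)$, over all $\brho$-chains and all events $E_i\in\sigma(Z_i)$ with $\PP(E_i)=p_i$, equals $H_J(\bp)$.
\end{theorem}

This is an exact form, for sets of unequal sizes, of the hitting property of expander walks \citep{aks,afwz,hoory}. The bound is $\min_{j\in J}p_j$ when every $\rho_i=1$, and it tends to $\prod_{j\in J}p_j$ as $\brho\to0$. Although the maximizing chain depends on $J$, all the bounds are probabilities in one model: $H_J(\bp)$ is the probability that a Poisson process of intensity $\nu$ avoids every $Q_j$ with $j\in J$. Such representations are standard for max-infinitely divisible laws \citep{balkema}. Here the geometry of the quadrants lets us move mean from one term to another without decreasing the resulting bound on the moment generating function.

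\begin{theorem}\label{thm:reduce}
Fix $\brho\in[0,1]^{n-1}$. Let $S=\sum_i f_i(Z_i)$, where $(Z_i)$ is a $\brho$-chain and $0\le f_i\le b_i$. Let $p_i=\E[f_i(Z_i)]/b_i$, and let $\hat{\bp}$ be the maximizer over $K$ of
\begin{equation}\label{eq:proj}
\sum_i b_i\left(p_i\log\hat p_i+q_i\log(1-\hat p_i)\right),
\end{equation}
with $0\log0=0$. Then $\E[T_{\hat{\bp}}]=\E[S]$ and
\[
\E[e^{tS}]\le\E[e^{tT_{\hat{\bp}}}]\qquad\text{for every }t\in\mathbb R.
\]
Moreover, $\E[\phi(S)]\le\E[\phi(T_{\hat{\bp}})]$ for every smooth $\phi$ on $[0,B]$ whose derivatives of all orders $k\ge2$ are nonnegative.
\end{theorem}

Thus one explicit two-state chain dominates all the exponential moments and all the positive integer moments of $S$. Its means are the weighted Kullback--Leibler projection of the original means onto $K$. We do not know whether the comparison holds for every convex $\phi$ and arbitrary $\bp$.

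It remains to optimize over $K_\mu$. The function $W$ is a sum of exponentially many terms involving square roots, but it turns out to be log-concave in $\bp$.

\begin{theorem}\label{thm:convex}
Fix $\brho\in[0,1]^{n-1}$, $\mu\in(0,B)$, and $s\in[0,B]$. On $[0,\infty)\times K$, the function $\log W(t,\bp)$ is convex in $t$ and concave in $\bp$. Moreover,
\[
\varphi^*(s)=\max_{\bp\in K_\mu}\ \inf_{t\ge0}\left(\log W(t,\bp)-ts\right)=\inf_{t\ge0}\ \max_{\bp\in K_\mu}\left(\log W(t,\bp)-ts\right).
\]
\end{theorem}

Hence $\varphi^*(s)$ is the maximum of a concave function over a convex set with $O(n)$ constraints, and each evaluation of $W$ takes $O(n)$ operations. When $\brho=0$, we have $K=[0,1]^n$ and $W=\prod_i(1+\xi_ip_i)$, which recovers Theorem~3.1 of \citet{loper}. When every $b_i=1$ and every $\rho_i=\rho<1$, the proof also shows that \eqref{eq:leon} holds throughout $\mathcal M_{\bb,\mu,\brho}$, with time-varying functions and unequal means.

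Our last result shows how little the Chernoff--Cram\'er method loses in this problem.

\begin{theorem}\label{thm:converse}
Fix $\brho\in[0,1]^{n-1}$ and $\mu\in(0,B)$, and let $b_{\max}=\max_i b_i$. For $0\le s\le B-b_{\max}$,
\[
\left(\frac{\mu}{2nB}\right)^2\exp\varphi^*(s+b_{\max})\ \le\ P^*(s)\ \le\ \exp\varphi^*(s).
\]
\end{theorem}

The factor does not depend on $\brho$, and no regularity of the lengths is required. We do not claim that the power of $n$ is optimal.

\section{Examples}\label{sec:examples}

Our first example shows why the means must be redistributed. Let $\bb=(1,1,1)$ and $\brho=(1/2,1/2)$. Let $(Z_i)$ be the symmetric stationary chain on $\{0,1\}$ with correlation $1/2$, and let $S=Z_1+1+Z_3$. The means are $(1/2,1,1/2)$, and $\PP(S=3)=5/16$. A Markov chain on $\{0,1\}$ with these means has independent endpoints, so its sum equals $3$ with probability only $1/4$. Its moment generating function is therefore smaller than that of $S$ for large $t$. Theorem~\ref{thm:reduce} instead selects $\hat{\bp}=(a,2-2a,a)$ with $a=1/\sqrt3$, for which $\PP(T_{\hat{\bp}}=3)\approx0.394$.

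Our second example shows that the worst-case exponent depends on the order of the lengths. Let $n=2m$, let every $\rho_i=1/2$, and take $\mu=m/10$ and $s=m/2$. Let $m$ of the lengths equal $1$ and the rest equal $m^{-2}$, so that the short terms are negligible. The long terms have correlation bound $1/2$ if they are consecutive, and $1/4$ if they alternate with the short ones. In each case \eqref{eq:leon} applies to the long terms, and a stationary two-state chain attains its rate. This gives the following exponents, divided by $m$, as $m\to\infty$.
\begin{center}
\begin{tabular}{lcc}
\hline
Arrangement of the long intervals & Bound \eqref{eq:fan} & $-\varphi^*(s)/m$\\
\hline
Consecutive & $0.107$ & $0.136$\\
Alternating & $0.107$ & $0.257$\\
\hline
\end{tabular}
\end{center}
In particular, no bound that is symmetric in $b_1,\ldots,b_n$ can have the correct exponent in general.

\appendix
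\section*{Proofs}

\begin{theorem*}[Restatement of Theorem~\ref{thm:joint}]
For $\brho\in(0,1]^{n-1}$, the maximum of $\PP(\bigcap_{j\in J}E_j)$ over $\brho$-chains and events $E_i\in\sigma(Z_i)$ with $\PP(E_i)=p_i$ equals $H_J(\bp)$.
\end{theorem*}

\begin{proof}
Direct integration gives $\nu((x,\infty)\times(0,y))=\log((x+y)/x)$, so $H_{\{j\}}(\bp)=p_j$. If $p_j=0$ for some $j\in J$, both quantities vanish. Indices with $p_j=1$ can be deleted. We therefore assume that $J$ is nonempty and that $0<p_j<1$ on $J$.

\emph{A product formula.} Call $J$ \emph{ordered} if both $x_j$ and $y_j$ are nondecreasing along $J$. For consecutive elements $j<k$ of an ordered set, let
\[
\kappa_{jk}(a,a')=\sqrt{aa'}+\rho_{jk}\sqrt{(1-a)(1-a')}.
\]
The quadrant $Q_k$ meets the union of the earlier quadrants in $(x_k,\infty)\times(0,y_j)$. Since $\rho_{jk}=r_j/r_k$, adjoining $k$ multiplies $H$ by
\begin{equation}\label{eq:ratio}
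\frac{x_k+y_j}{x_k+y_k}=p_k+\frac{\rho_{jk}\sigma_j\sigma_k}{p_j}=\sqrt{\frac{p_k}{p_j}}\,\kappa_{jk}(p_j,p_k).
\end{equation}
Taking the product over consecutive pairs gives
\begin{equation}\label{eq:product}
H_J(\bp)=\sqrt{p_{\min J}\,p_{\max J}}\ \prod\kappa_{jk}(p_j,p_k).
\end{equation}
If $\bp\in K\cap(0,1)^n$, every $J$ is ordered, and the middle expression in \eqref{eq:ratio} is $\PP(Y_k=1\mid Y_j=1)$. Hence
\begin{equation}\label{eq:HY}
H_J(\bp)=\PP(Y_j=1\text{ for all }j\in J)\qquad\text{for }\bp\in K\cap(0,1)^n.
\end{equation}

\emph{The upper bound.} If $Q_j\subseteq Q_k$ for distinct $j,k\in J$, deleting $j$ preserves $H_J(\bp)$ and can only enlarge the intersection. We may thus assume that no two of the quadrants are nested. Then $(x_k-x_j)(y_k-y_j)>0$ for all $j<k$ in $J$. Because $x_jy_j=r_j^2$ is nondecreasing in $j$, the set $J$ is ordered.

For $j\in J$, let $A_j=\PP(\bigcap_{i\in J,\,i\le j}E_i\mid Z_j)$. We may assume that no $A_j$ vanishes almost surely. Since $A_j$ is supported on $E_j$, the Cauchy--Schwarz inequality gives
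\[
a_j:=(\E[A_j])^2/\|A_j\|_2^2\le p_j.
\]
For consecutive $j<k$ in $J$, the Markov property gives $A_k=1_{E_k}\E[A_j\mid Z_k]$. The correlation bound then yields
\[
\|A_k\|_2^2=\E[A_jA_k]\le\kappa_{jk}(a_j,a_k)\,\|A_j\|_2\|A_k\|_2.
\]
The function $\kappa_{jk}$ is concave on $[0,1]^2$. Its two partial derivatives at $(p_j,p_k)$ have the signs of $x_k-x_j$ and $y_k-y_j$, so they are nonnegative. Therefore $\kappa_{jk}(a_j,a_k)\le\kappa_{jk}(p_j,p_k)$. Finally, $\|A_{\min J}\|_2=\sqrt{p_{\min J}}$ and $\E[A_{\max J}]\le\sqrt{p_{\max J}}\,\|A_{\max J}\|_2$. Multiplying these bounds gives \eqref{eq:product} as an upper bound.

\emph{Attainment.} Return to a general $J$. Define $\bp'\in(0,1)^n$ by
\[
\log\frac{p_i'}{q_i'}=\min_{j\in J}\left(\log\frac{p_j}{q_j}+2\left|\log\frac{r_i}{r_j}\right|\right).
\]
Then $\bp'\in K$, and $p_j'\le p_j$ for $j\in J$. Each quadrant $Q_i'$ is contained in $Q_j$ for a minimizing $j$, while $Q_j'\supseteq Q_j$ for $j\in J$. Hence $\bigcup_{i=1}^nQ_i'=\bigcup_{j\in J}Q_j$. By \eqref{eq:HY}, the two-state chain with means $\bp'$ is identically $1$ with probability $H_J(\bp)$. Adjoin independent uniform variables, and use them to enlarge $\{Y_j=1\}$ to an event $E_j$ of probability $p_j$ for each $j\in J$. For $i\notin J$, take $E_i=\{U_i\le p_i\}$. These events attain the bound.
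\end{proof}

The proof of Theorem~\ref{thm:reduce} uses two lemmas. The first says that, when two quadrants are nested, $H$ is more sensitive to the probability attached to the larger one, whichever other quadrants are present. For $z=(x,y)$, write $Q(z)=(x,\infty)\times(0,y)$, and let $z_r(p)=(r\sqrt{p/q},\,r\sqrt{q/p})$ with $q=1-p$.

\begin{lemma}\label{lem:slope}
Let $V$ be a finite, possibly empty, union of quadrants $Q(x_k,y_k)$ with $0<x_k,y_k<\infty$. Let $h(z)=\exp(-\nu(V\cup Q(z)))$. There is a function $\gamma\ge0$ on $(0,\infty)^2$, nonincreasing in $x$ and nondecreasing in $y$, with the following property. For every $r>0$, the map $p\mapsto h(z_r(p))$ is Lipschitz on $[0,1]$ and has derivative $\gamma(z_r(p))$ at all but finitely many $p$.
\end{lemma}

\begin{proof}
The events that the Poisson process avoids $Q(z_r(p))$ are nested and have probability $p$. This gives the Lipschitz property.

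Let $G$ be the set of $(x,y)$ such that $x\ge x_k$ and $y\le y_k$ for some $k$. The function $h$ is constant on $G$, and we set $\gamma=0$ there. Define the step functions
\[
v=v(x)=\max\{y_k:x_k\le x\},\qquad w=w(y)=\max\{1/x_k:y_k\ge y\},
\]
with $\max\emptyset=0$. Outside $G$, we have $v<y$ and $wx<1$. Apart from finitely many exceptions, the vertical section of $V$ at $x$ is $(0,v)$, and its horizontal section at $y$ is $(1/w,\infty)$. Integrating the density of $\nu$ along the uncovered parts of the two edges of $Q(z)$ gives, outside $G$,
\begin{equation}\label{eq:partials}
\partial_x\log h=\frac1{x+v}-\frac1{x+y},\qquad
\partial_y\log h=\frac{w}{1+wy}-\frac1{x+y}.
\end{equation}
The first formula holds when $x$ is none of the $x_k$, and the second when $y$ is none of the $y_k$. Along $z_r$, we have $dx/dp=x/(2pq)$, $dy/dp=-y/(2pq)$, and $pq=xy/(x+y)^2$. The required derivative is therefore
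\begin{equation}\label{eq:gamma}
\gamma(z)=\frac{(x+y)h(z)}2\left(\frac{y-v}{y(x+v)}+\frac{1-wx}{x(1+wy)}\right),
\end{equation}
which we take as the definition of $\gamma$ outside $G$.

It remains to check monotonicity along horizontal and vertical lines. Consider a segment of such a line that lies outside $G$ and on which $v$ and $w$ are constant. By \eqref{eq:partials}, $h=C(x+v)(1+wy)/(x+y)$ on this segment for some constant $C>0$. Hence
\[
2\gamma/C=(1-v/y)(1+wy)+(1+v/x)(1-wx).
\]
The first term is a product of positive nondecreasing functions of $y$, and the second is a product of positive nonincreasing functions of $x$. This gives the claim on each segment. At the ends of the segments, $h$ is continuous. As $x$ increases, $v$ can only jump up, and as $y$ increases, $w$ can only jump down. Since \eqref{eq:gamma} is decreasing in $v$ and in $w$ for fixed $h$, the jumps have the required signs. Finally, $G$ is preserved by increasing $x$ or decreasing $y$, so the jump to the value $0$ also has the required sign.
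\end{proof}

Let $\phi$ be smooth on $[0,B]$, with nonnegative derivatives of all orders $k\ge1$. Let $\Delta_i\phi(u)=\phi(u+b_i)-\phi(u)$, $\Delta_J=\prod_{j\in J}\Delta_j$, and $c_J=\Delta_J\phi(0)$. Then $c_J\ge0$ for nonempty $J$, and
\begin{equation}\label{eq:expand}
\phi\Big(\sum_i b_iI_i\Big)=\sum_Jc_J\prod_{j\in J}I_j\qquad\text{for }I_1,\ldots,I_n\in\{0,1\}.
\end{equation}
Define $F(\bp)=\sum_Jc_JH_J(\bp)$.

\begin{lemma}\label{lem:transfer}
Suppose that every $\rho_k>0$. Let $\bp'\in[0,1]^n$ be obtained from $\bp\in[0,1]^n$ by lowering $p_i$ by $\varepsilon/b_i$ and raising $p_j$ by $\varepsilon/b_j$, where $\varepsilon>0$ and $i\ne j$. If the final quadrants satisfy $Q_i'\subseteq Q_j'$, then $F(\bp)\le F(\bp')$.
\end{lemma}

\begin{proof}
Make the transfer continuously. The quadrant $Q_i$ grows and $Q_j$ shrinks, so $Q_i\subseteq Q_j$ throughout. Thus $H_{J\cup\{i,j\}}=H_{J\cup\{j\}}$ for every $J$ containing neither $i$ nor $j$.

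Group the terms of $F$ according to such sets $J$. A group vanishes if $p_k=0$ for some $k\in J$. Otherwise, let $h$ and $\gamma$ be given by Lemma~\ref{lem:slope} for $V=\bigcup_{k\in J}Q_k$, and let $\psi=\Delta_J\phi$. With $z_i=(x_i,y_i)$ and $z_j=(x_j,y_j)$, the part of the group that varies is
\[
\big(\psi(b_i)-\psi(0)\big)h(z_i)+\big(\psi(b_i+b_j)-\psi(b_i)\big)h(z_j).
\]
Except at finitely many points, its derivative with respect to the amount transferred is
\[
\frac{\psi(b_i+b_j)-\psi(b_i)}{b_j}\,\gamma(z_j)-\frac{\psi(b_i)-\psi(0)}{b_i}\,\gamma(z_i).
\]
The function $\psi$ is convex and nondecreasing. Also $\gamma(z_j)\ge\gamma(z_i)\ge0$, because $x_j\le x_i$ and $y_j\ge y_i$. The derivative is therefore nonnegative.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:reduce}]
Let $S=\sum_if_i(Z_i)$ for a $\brho$-chain, with $0\le f_i\le b_i$ and $p_i=\E[f_i(Z_i)]/b_i$. Let $\hat{\bp}$ maximize \eqref{eq:proj} over $K$. Then $\E[T_{\hat{\bp}}]=\E[S]$, and $\E[\phi(S)]\le\E[\phi(T_{\hat{\bp}})]$ whenever $\phi(u)=e^{tu}$ with $t\in\mathbb R$, or $\phi$ is smooth with $\phi^{(k)}\ge0$ on $[0,B]$ for all $k\ge2$.
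\end{theorem*}

\begin{proof}
Suppose first that every $\rho_i>0$. If $\E[S]\in\{0,B\}$, then $\hat{\bp}=\bp$ and there is nothing to prove. Assume that $0<\E[S]<B$.

\emph{The projection.} The only points of $K$ outside $(0,1)^n$ are the all-zero and all-one vectors, where \eqref{eq:proj} equals $-\infty$. In the coordinates $\theta_i=\log(\hat p_i/(1-\hat p_i))$, the problem is to maximize
\[
L(\theta)=\sum_ib_i\big(p_i\theta_i-\log(1+e^{\theta_i})\big)\quad\text{subject to}\quad|\theta_i-\theta_{i+1}|\le2\log(1/\rho_i).
\]
The function $L$ is strictly concave. On the feasible set it equals $\E[S]\theta_1-B\max(\theta_1,0)+O(1)$, so a unique maximizer exists. Denote its quadrants by $\hat Q_i$.

Adding a constant to $\theta_1,\ldots,\theta_i$ changes $L$ at the rate
\[
\Lambda_i=\sum_{k\le i}b_k(p_k-\hat p_k).
\]
For $i=n$ this perturbation is always feasible, so $\Lambda_n=0$. This proves that the means agree. If $\Lambda_i>0$, optimality forces $\theta_i-\theta_{i+1}=2\log(1/\rho_i)$. Then $\hat x_i=\hat x_{i+1}$ and $\hat y_i\le\hat y_{i+1}$, so $\hat Q_i\subseteq\hat Q_{i+1}$. Similarly, $\Lambda_i<0$ implies $\hat Q_{i+1}\subseteq\hat Q_i$.

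View $\Lambda_i$ as a signed flow from $i$ to $i+1$. The net outflow at $i$ is $b_i(p_i-\hat p_i)$. The flow has no cycles, so it decomposes into finitely many path flows. Each follows the direction of the flow from an index $i$ with $p_i>\hat p_i$ to an index $j$ with $p_j<\hat p_j$. By the preceding paragraph, $\hat Q_i\subseteq\hat Q_j$ for each such path. Carry out the corresponding transfers one after another. A coordinate that is being lowered never falls below $\hat p_i$, and one that is being raised never exceeds $\hat p_j$. After each transfer, therefore,
\[
Q_i\subseteq\hat Q_i\subseteq\hat Q_j\subseteq Q_j.
\]
Lemma~\ref{lem:transfer} applies to every transfer and gives $F(\bp)\le F(\hat{\bp})$.

\emph{The comparison.} Let $\phi^{(k)}\ge0$ for all $k\ge2$. Since the means agree, we may add a linear function to $\phi$ and assume that $\phi'\ge0$ too. As in \citet{leon}, round the terms at random by setting $I_i=1\{U_i\le f_i(Z_i)/b_i\}$. Jensen's inequality, the expansion \eqref{eq:expand}, Theorem~\ref{thm:joint}, and \eqref{eq:HY} give
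\[
\E[\phi(S)]\le\E\Big[\phi\Big(\sum_ib_iI_i\Big)\Big]\le F(\bp)\le F(\hat{\bp})=\E[\phi(T_{\hat{\bp}})].
\]
This covers $e^{tu}$ for $t\ge0$. For $t<0$, apply the result to the functions $b_i-f_i$. This replaces $\hat p_i$ by $1-\hat p_i$ and $Y_i$ by $1-Y_i$.

Finally, if some $\rho_i$ vanish, both chains split into independent blocks, and \eqref{eq:proj} is maximized separately on each block. The conditions on $\phi$ are preserved under translation, so we may condition on the other blocks and replace one block at a time.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:convex}]
On $[0,\infty)\times K$, the function $\log W(t,\bp)$ is convex in $t$ and concave in $\bp$. For $\mu\in(0,B)$ and $s\in[0,B]$,
\[
\varphi^*(s)=\max_{\bp\in K_\mu}\ \inf_{t\ge0}\left(\log W(t,\bp)-ts\right)=\inf_{t\ge0}\ \max_{\bp\in K_\mu}\left(\log W(t,\bp)-ts\right).
\]
\end{theorem*}

\begin{proof}
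Convexity in $t$ holds for every cumulant generating function. We prove concavity on the whole cube $[0,1]^n$, with $W$ defined by \eqref{eq:W}. The case $n=1$ is immediate. By continuity, we may assume that $t>0$, that every $\rho_i>0$, and that $\bp\in(0,1)^n$.

\emph{A variational formula.} Given $u_1,\ldots,u_{n-1}>0$, set $v_{i+1}=\rho_i/u_i$ and $v_1=u_n=0$. Let $N_i=D(v_i)M_iD(u_i)$. \citet{leon} and \citet{fan} bound moment generating functions by operator norms after splitting each transition evenly, which corresponds to $u_i=\sqrt{\rho_i}$. We claim that optimizing the split gives equality:
\begin{equation}\label{eq:variational}
\log W(t,\bp)=\min_{u_1,\ldots,u_{n-1}>0}\ \sum_{i=1}^n\log\|N_i\|,
\end{equation}
where $\|\cdot\|$ is the spectral norm. Since $W=e_1^\top N_1\cdots N_ne_1$, the left side is at most the right side.

For the reverse inequality, define for $i<n$ the vectors
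\[
\alpha_i=M_iD(\rho_{i-1})\cdots D(\rho_1)M_1e_1,\qquad
\beta_i=M_{i+1}D(\rho_{i+1})\cdots D(\rho_{n-1})M_ne_1.
\]
Their entries are positive, so we can choose $u_i$ to make $D(u_i)\alpha_i$ and $D(\rho_i/u_i)\beta_i$ parallel. Let $\zeta_i$ be the unit vector in their common direction, and let $\zeta_0=\zeta_n=e_1$. Then $N_i\zeta_i$ is a positive multiple of $\zeta_{i-1}$, and $N_i^\top\zeta_{i-1}$ is a positive multiple of $\zeta_i$. Hence $N_i\zeta_i=s_i\zeta_{i-1}$ for a positive singular value $s_i$ of $N_i$, and $W=\prod_is_i$. Each $s_i$ is the largest singular value. For $i\in\{1,n\}$, this holds because $N_i$ has rank one. For other $i$, it follows from the Perron--Frobenius theorem, since $\zeta_i$ is a positive eigenvector of the positive matrix $N_i^\top N_i$. This proves \eqref{eq:variational}.

\emph{Concavity of one factor.} An infimum of concave functions is concave, so it suffices to show that each $\log\|N_i\|$ is concave in $p_i$ for fixed $u_i$ and $v_i$. Drop the index, and note that $u+v>0$. The determinant $\delta=uv(1+\xi)$ of $N$ does not depend on $p$. The squared difference of the two singular values is the sum of the squared entries minus $2\delta$, namely
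\[
R=\big(1+\xi p-uv(1+\xi q)\big)^2+\xi^2(u+v)^2pq>0.
\]
Thus $\|N\|=(\sqrt R+\sqrt{R+4\delta})/2$, whose logarithm is an increasing concave function of $\sqrt R$. It remains to show that $\sqrt R$ is concave.

As a polynomial in $q$,
\[
R=(1+\xi-uv)^2-\xi\big[2(1-u^2v^2)+\xi(2-u^2-v^2)\big]q+\xi^2(1-u^2)(1-v^2)q^2.
\]
The second derivative of $\sqrt R$ is minus the discriminant of this polynomial divided by $4R^{3/2}$. If $(1-u^2)(1-v^2)\le0$, the discriminant is nonnegative. Otherwise, write $(1-u^2)(1-v^2)=k^2$ with $k>0$. The numbers $1-u^2$, $1-v^2$, and $1-uv$ then have the same sign. Also $|2-u^2-v^2|\ge2k$, and $k\le1+uv$ because $k^2=(1+uv)^2-(u+v)^2$. Therefore
\[
\big|2(1-u^2v^2)+\xi(2-u^2-v^2)\big|\ge2k\big(|1-uv|+\xi\big)\ge2k\,|1+\xi-uv|,
\]
and the discriminant is again nonnegative.

\emph{The formula for $\varphi^*$.} Let $S\in\mathcal M_{\bb,\mu,\brho}$. Replacing each $f_i$ by $f_i+\eta(b_i-f_i)$, for a suitable $\eta\in[0,1]$, raises the mean to $\mu$ and does not decrease $S$. By Theorem~\ref{thm:reduce}, some $\bp\in K_\mu$ then satisfies $\E[e^{tS}]\le W(t,\bp)$ for all $t\ge0$. Conversely, $T_{\bp}\in\mathcal M_{\bb,\mu,\brho}$ for every $\bp\in K_\mu$. This proves the first equality; the maximum is attained because the objective is upper semicontinuous. The second equality follows from the minimax theorem of \citet{sion}, which allows the interchange for a continuous concave--convex function on a product of convex sets, one of which is compact.
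\end{proof}

To obtain the stated extension of \eqref{eq:leon}, let every $b_i=1$ and every $\rho_i=\rho$. Formula \eqref{eq:W} gives $W\le\prod_i\|D(\sqrt\rho)M_iD(\sqrt\rho)\|$. By the concavity just proved, this product is at most $\vartheta(t)^n$ on $K_\mu$, where $\vartheta(t)$ is the value of one factor at $p_i=a=\mu/n$. The number $\vartheta(t)$ is the larger eigenvalue of a matrix with trace $1+\rho+(e^t-1)(a+(1-a)\rho)$ and determinant $\rho e^t$. \citet[Proposition 1 and its proof]{leon} show that $\inf_{t\ge0}\vartheta(t)^ne^{-ts}$ is the right side of \eqref{eq:leon}.

\begin{theorem*}[Restatement of Theorem~\ref{thm:converse}]
For $\mu\in(0,B)$ and $0\le s\le B-b_{\max}$,
\[
\left(\frac{\mu}{2nB}\right)^2\exp\varphi^*(s+b_{\max})\le P^*(s)\le\exp\varphi^*(s).
\]
\end{theorem*}

\begin{proof}
Only the lower bound needs proof. Let $s'=s+b_{\max}$ and $a=\mu/B$.

\emph{A near-optimal chain with no small means.} By Theorem~\ref{thm:convex}, the function $\Phi(\bp)=\inf_{t\ge0}(\log W(t,\bp)-ts')$ is concave on $K_\mu$ and attains its maximum $\varphi^*(s')\le0$ at some $\bp^*$. Let $\boldsymbol a=(a,\ldots,a)\in K_\mu$. The chain with means $\boldsymbol a$ is identically $1$ with probability at least $a^n$, so $\Phi(\boldsymbol a)\ge n\log a$. Hence $\bp=(1-1/n)\bp^*+\boldsymbol a/n$ satisfies
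\begin{equation}\label{eq:near}
\min_ip_i\ge a/n,\qquad \Phi(\bp)\ge\varphi^*(s')+\log a.
\end{equation}
Let $(Y_i)$ be the two-state chain with these means, and write $T=T_{\bp}$. If $\PP(T\ge s)\ge1/2$, we are done. Otherwise, tilt the law of the chain by the density $e^{tT}/W$, where $W=W(t,\bp)$. Since $\PP(T=B)>0$, the tilted probability of $\{T\ge s\}$ tends to $1$ as $t\to\infty$. Choose $t>0$ so that it equals $1/2$.

\emph{Splicing two paths.} Draw independent paths $Y'$ and $Y''$ from the tilted law, and set
\[
V_k=\sum_{i\le k}b_iY_i'+\sum_{i>k}b_iY_i'',\qquad 0\le k\le n.
\]
With probability $1/4$, we have $V_0<s\le V_n$. Since $|V_k-V_{k-1}|\le b_{\max}$, some $V_k$ with $k\ge1$ then lies in $[s,s']$. Thus there is a fixed $k\in\{1,\ldots,n\}$ with
\begin{equation}\label{eq:splice}
\PP(s\le V_k\le s')\ge1/(4n).
\end{equation}

Let $T_-=\sum_{i\le k}b_iY_i$ and $T_+=T-T_-$, and let $m_\pm=\E[e^{tT_\pm}\mid Y_k=1]$ under the untilted law. The Markov property gives $W\ge p_km_-m_+$. Consecutive states are nonnegatively correlated, so the chain is stochastically monotone in both directions of time. Hence $\E[e^{tT_\pm}\mid Y_k]\le m_\pm$. It follows that the tilted law of $(Y_i)_{i\le k}$ has density at most $e^{tT_-}m_+/W$ with respect to its untilted law. Likewise, the tilted law of $(Y_i)_{i>k}$ has density at most $e^{tT_+}m_-/W$.

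Let $\widetilde\PP$ be the product of the untilted laws of $(Y_i)_{i\le k}$ and $(Y_i)_{i>k}$. Under $\widetilde\PP$, the sequence is still a $\brho$-chain with means $\bp$, so its sum belongs to $\mathcal M_{\bb,\mu,\brho}$. The spliced path has density at most
\[
e^{tT}m_-m_+/W^2\le e^{tT}/(p_kW)
\]
with respect to $\widetilde\PP$. By \eqref{eq:splice} and \eqref{eq:near},
\[
P^*(s)\ge\widetilde\PP(s\le T\le s')\ge\frac{p_kWe^{-ts'}}{4n}\ge\frac{a}{4n^2}\exp\Phi(\bp)\ge\frac{a^2}{4n^2}\exp\varphi^*(s').\qedhere
\]
\end{proof}

\end{document}
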